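# Cut envelope algorithm for the parametric minimum flow problem: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a network with $n$ nodes, $m$ arcs and lower bounds linear in a parameter, feasible for every parameter value. Let its minimum flow value function have $K-1$ breakpoints. Ciurea and Parpalea stated that their shortest conditional decreasing path (SCDP) algorithm finds all minimum flows in time $O(n^2m^2K+nmK^2)$. This article gives a short proof that the problem can be solved in $O(nm^2K+K^2)$ arithmetic operations, by a form of the Eisner–Severance method. The change of algorithm is necessary: an example with $K=1$ shows that the stated bound is false for SCDP. SCDP is nevertheless correct. With lexicographic tie-breaking it can be implemented in time $O(n^2m^2M)$, where $M$ is the largest number of sub-intervals it generates on an arc.

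**Key Words:** Network flow, parametric minimum flow problem, decreasing paths, convex envelope.

**2010 Mathematics Subject Classification:** Primary 90B10; Secondary 90C35, 90C31.

## 1 Introduction

Hamacher and Foulds [9] treated parametric maximum flows by augmenting over the whole parameter interval at once, and Ciurea and Parpalea [3] developed this approach for minimum flows. Ruhe [12] and, for dynamic networks, Parpalea, Avesalon and Ciurea [11] handle one sub-interval after another. Somers and Adler [13] obtained maximum flows for all parameter values from solutions at certain key points. Eisner and Severance [7] computed a value function by solving the ordinary problem where known lines intersect. The envelope form of their method appears in [6], [8], and its history is surveyed in [10].

The main result of [3] (Theorems 7 and 8) says that SCDP finds a parametric minimum flow in time $O(n^2m^2K+nmK^2)$. Its statement takes $K$ from the value function, whereas its proof takes $K$ from the residual capacities built during the run. These quantities can differ exponentially, and **the statement is false as printed**. Both natural corrections are proved here. Theorems 1 and 2 keep the stated $K$ and the whole class of feasible networks, and obtain a smaller bound by a simpler algorithm. Theorems 3 and 4 keep SCDP and use the count from the proof in [3].

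The main proof is the one in Section 4. It combines the search of [7] with the interpolation of flows as in [13], and neither idea is new. Its economy is that one invariant gives termination, optimality and the running time. It needs no parametric residual network, no operations on sets of sub-intervals, no parametric optimality theorem and no rule for choosing among maximum cuts.

The rest of the article is arranged as follows. Section 2 treats a fixed parameter value, and Section 3 states the parametric problem. Section 4 contains the algorithm and its proof. Sections 5 and 6, on which that proof does not depend, analyse SCDP and give the counterexample.

## 2 Terminology and preliminaries

### Definitions and Notation

Let $G(\lambda)=(N,A,\ell(\lambda),u,s,t)$ be a connected network with $n=|N|$ and $m=|A|$. For $\lambda\in[0,\Lambda]$, where $\Lambda>0$, the bounds of an arc $a$ satisfy
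$$0\le \ell(a;\lambda)=\ell_0(a)-\lambda L(a)\le u(a).$$
A *feasible flow* $f$ obeys these bounds and is conserved at every node except $s$ and $t$. Its *value* $v(f)$ is the net outflow of $s$, and may have either sign. (To require $v\ge0$, join a new source to $s$ by an arc with bounds $0$ and $\sum_a u(a)$.) Missing arcs have $\ell=u=f=0$. Arithmetic operations and comparisons have unit cost.

The *residual network* of $f$ consists of the pairs $(i,j)$ with positive *residual capacity*
$$r(i,j)=f(i,j)-\ell(i,j;\lambda)+u(j,i)-f(j,i).$$
A *cut* is a partition $[S,T]$ of $N$ with $s\in S$ and $t\in T$. Its *capacity* $c_S(\lambda)=\ell(S,T;\lambda)-u(T,S)$ is an affine function of $\lambda$. Summing the conservation equations over $S$ gives, for every feasible $f$,
$$v(f)-c_S(\lambda)=\sum_{i\in S,\ j\in T}r(i,j)\ \ge\ 0. \tag{1}$$

### The minimum flow problem

Fix $\lambda$ and a feasible flow. A *step* takes a shortest $s$–$t$ path of the residual network and decreases the flow along it by its least residual capacity $\delta$. For each arc $(i,j)$ of the path, $r(i,j)$ falls by $\delta$ and $r(j,i)$ rises by $\delta$. An arc whose residual capacity falls to zero is *exhausted*. The next lemma is the classical argument of Edmonds and Karp [5].

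**Lemma 1.** *In any sequence of steps:*

*(a) the path lengths do not decrease, and a step along $h$ arcs creates no new $s$–$t$ path with at most $h$ arcs;*

*(b) each residual arc is exhausted at most $n/2$ times, so there are at most $nm$ steps;*

*(c) if no further step is possible, the set $S$ of nodes reachable from $s$ satisfies $v(f)=c_S(\lambda)$, and $f$ is a minimum flow.*

*Proof.* Let $d$ be the distance from $s$ before a step. Old arcs $(i,j)$ satisfy $d(j)\le d(i)+1$, and newly created ones satisfy $d(j)=d(i)-1$. Hence no distance decreases, and an $s$–$t$ path using a new arc is longer than $d(t)$. This proves (a).

When $(i,j)$ is exhausted, $d(j)=d(i)+1$. Before it is exhausted again, $(j,i)$ must lie on a shortest path, and by then $d(i)$ has grown by at least $2$. Since $0\le d(i)\le n-2$ at each exhaustion and there are at most $2m$ residual arcs, (b) follows.

In (c), the sum in (1) is zero. □

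A feasible flow, when one exists, is found by one maximum flow computation on $n+2$ nodes and $O(m)$ arcs [2, Section 6.7]. This takes time $O(nm^2)$ by [5]. Each step takes one breadth-first search. Thus there is an $O(nm^2)$ procedure MINFLOW$(x)$ which returns a minimum flow $f_x$ of $G(x)$ and a cut capacity function $c_x$ with $c_x(x)=v(f_x)$.

## 3 The parametric minimum flow problem

Assume from now on that $G(\lambda)$ has a feasible flow for every $\lambda\in[0,\Lambda]$. A *parametric minimum flow* is a piecewise linear function $f(\lambda)$ which is a minimum flow of $G(\lambda)$ for every $\lambda$. By (1) and Lemma 1, the minimum value is
$$\hat v(\lambda)=\max_S c_S(\lambda).$$

The *breakpoints* of a continuous piecewise linear function on $[0,\Lambda]$ are the interior points where its slope changes. Its *corners* are its breakpoints together with $0$ and $\Lambda$. Its *pieces* are the intervals between consecutive corners. As in the abstract of [3], $\hat v$ has $K-1$ breakpoints, and hence $K$ pieces.

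## 4 Cut envelope algorithm for the parametric minimum flow problem

The algorithm keeps the upper envelope $g$ of the cut capacities found so far. To *test* a point $x$ is to call MINFLOW$(x)$.

```
ENVELOPE ALGORITHM
begin
  g := capacity function of the cut [{s}, N − {s}];
  while g has an untested corner x do
    begin
      (f_x, c_x) := MINFLOW(x);
      g := max{g, c_x};
    end;
  between consecutive corners x, y of g, interpolate f_x and f_y linearly;
end.
```

**Theorem 1.** *If $G(\lambda)$ is feasible for every $\lambda\in[0,\Lambda]$, the envelope algorithm makes at most $2K+1$ tests and returns a parametric minimum flow.*

*Proof.* At all times,
$$c_x\le g\le\hat v\quad\text{on }[0,\Lambda],\qquad c_x(x)=v(f_x)=\hat v(x)\qquad\text{for every tested }x. \tag{2}$$

Suppose a tested point $x$ is interior to a piece $J$ of $\hat v$. On $J$, the function $\hat v-c_x$ is affine and nonnegative, and it vanishes at an interior point. It is therefore zero on $J$. By (2), $g=\hat v$ on $J$ from then on, so $g$ never again has a corner inside $J$. Thus at most one point is tested inside each of the $K$ pieces. The only other points are the $K+1$ corners of $\hat v$.

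At the end, let $x<y$ be consecutive corners of $g$. Both have been tested. Let $\lambda=(1-\theta)x+\theta y$ with $0\le\theta\le1$. The flow $(1-\theta)f_x+\theta f_y$ is feasible in $G(\lambda)$, because the constraints are affine in $(f,\lambda)$. By (2), its value is
$$(1-\theta)g(x)+\theta g(y)=g(\lambda)\le\hat v(\lambda),$$
so it is a minimum flow. □

**Theorem 2.** *Under the same assumption, the envelope algorithm runs in time $O(nm^2K+K^2)$, and hence in time $O(n^2m^2K+nmK^2)$.*

*Proof.* The function $g$ is a maximum of at most $2K+2$ lines. Store its pieces and the tested points in sorted lists. Updating the lists and finding an untested corner then takes time $O(K)$. So each of the at most $2K+1$ iterations costs $O(nm^2+K)$, and the output is written in time $O(mK)$. □

## 5 The shortest conditional decreasing path algorithm

SCDP starts from a flow $f_0$ which is feasible for every $\lambda$. In [3] this flow is constant. Any affine $f_0(\lambda)$ will do below, and one is obtained by interpolating feasible flows at $0$ and $\Lambda$. The residual capacities are now continuous piecewise linear functions $r(i,j;\lambda)$.

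An elementary $s$–$t$ path $P$ is *conditional decreasing* if
$$r(P;\lambda)=\min_{(i,j)\in P}r(i,j;\lambda)$$
is not identically zero. An iteration chooses a shortest such path and decreases the flow along it by $r(P;\lambda)$, for all $\lambda$ at once. The algorithm stops when there is no such path. (The text of [3] selects the path at an arbitrary parameter value where a shortest one exists, and that rule is followed here. The midpoint formula in its pseudocode can miss the set of such values.)

For a given run, let $B(i,j)$ consist of all points which at some time are corners of $r(i,j;\cdot)$. Since $r(i,j;\cdot)+r(j,i;\cdot)$ is affine, $B(i,j)=B(j,i)$. Let $M$ be the largest number of sub-intervals into which a set $B(i,j)$ divides $[0,\Lambda]$.

In [3], the breakpoint list of an arc never loses a point, and after an update it equals the list of the path used. So $M$ is at most the largest number of sub-intervals in the list of a path, which is the quantity called $K$ in the proof of Theorem 8 there.

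**Theorem 3.** *From any feasible affine $f_0$, and however ties are broken, SCDP stops after at most $nmM$ iterations with a parametric minimum flow.*

*Proof.* At each fixed $\lambda$, an iteration either does nothing or performs a step, so Lemma 1 applies. When a path $P$ with $h$ arcs is used, no shorter path exists at any $\lambda$, and afterwards $P$ is absent at every $\lambda$. By Lemma 1(a) it never returns. Hence the run is finite, and by Lemma 1(c) its result is a minimum flow at every $\lambda$.

In each iteration, $r(P;\cdot)$ is positive and equal to one particular $r(i,j;\cdot)$ on some open interval. Choose a sub-interval $J$ of $B(i,j)$ meeting this interval. The old and the new $r(i,j;\cdot)$ are both affine and nonnegative on $J$. Therefore the old one is positive at the midpoint of $J$ and the new one is zero there. Charge the iteration to $((i,j),J)$. There are at most $2mM$ such pairs, and Lemma 1(b), applied at the midpoint of $J$, allows at most $n/2$ charges to each. □

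For the time bound, order paths by length and then lexicographically by their nodes. Call the least $s$–$t$ path of a residual network its *first path*.

**Theorem 4.** *If the least conditional decreasing path in this order is always chosen, SCDP can be implemented, from a given feasible affine $f_0$, in time $O(n^2m^2M)$.*

*Proof.* At a fixed $\lambda$, the successive first paths can be found in total time $O(n^2m)$ by the method of Dinic [4]. For each path length, build the breadth-first layered network up to the layer of $t$. Delete exhausted arcs as they arise, and recursively delete nodes other than $t$ with no leaving arc. This costs $O(m)$ per length, and by Lemma 1(a) no arc has to be added while the length is unchanged. Following the least leaving arc from $s$ onwards gives the first path in time $O(n)$, and there are at most $nm$ steps.

The breakpoints generated so far divide $[0,\Lambda]$ into at most $mM$ open *cells*. On a cell, each residual capacity is affine and nonnegative, so it is either zero throughout or positive throughout. Each cell therefore has a single residual network. Store with the cell its affine capacities, its layered network and its first path, if any. Values at the ends of cells follow by continuity.

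The path $P$ to be chosen is the least of the stored paths. By its minimality, $P$ is present in exactly those cells whose first path it is. In each such cell, trace $r(P;\cdot)$ from left to right at a cost of $O(n)$ per piece. Split the cell into these pieces and perform the step in each of them. Copying the data costs $O(m)$ per additional cell. The remaining work on a final cell and all its ancestors is that of one run at a fixed $\lambda$. The work on cells thus totals $O(mM\cdot n^2m)$.

To find $P$ and its cells, keep the cells in a prefix tree, keyed by the length and node sequence of their first paths. Each tree node holds an array of $n$ children, which needs no initialization [1, Exercise 2.12]. An insertion costs $O(n)$, which is absorbed in the cost of a step. Removing the least key costs $O(n^2)$ per iteration, for a total of $O(n^3mM)=O(n^2m^2M)$ by Theorem 3.

Finally, the flow is recovered in time $O(m)$ per cell from
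$$f(i,j;\lambda)=\ell(i,j;\lambda)+\max\{0,\ r(i,j;\lambda)-u(j,i)+\ell(j,i;\lambda)\}. \qquad\square$$

## 6 Example

The following networks show that $M$ cannot be replaced by $K$. They fold the parameter interval repeatedly, an idea familiar from the networks of Zadeh [14], which Ruhe [12] applied to parametric flows. Here the folding affects the computed flow while the value function remains affine.

**Theorem 5.** *For every $k\ge1$ there is a network with $n,m=O(k^2)$ and $K=1$, and a constant feasible initial flow, from which SCDP produces an arc flow with $2^k$ pieces, however ties are broken.*

*Proof.* Put $\Lambda=2^k$ and $b_i=2^{k-i}$. Take vertices $x_0,y_1,x_1,\dots,y_k,x_k$ with weights $w(x_0)=\lambda$ and $w(y_i)=w(x_i)=b_i$. For $i=1,\dots,k$ in turn, list the three edges
$$x_{i-1}y_i,\qquad x_{i-1}x_i,\qquad y_ix_i.$$

For each vertex $z$, the network has nodes $z^+,z^-$ and *terminal arcs* $(s,z^+)$, $(z^-,t)$. Each edge $zz'$, in the listed order, gives two *links*, from $z^+$ to $z'^-$ and from $z'^+$ to $z^-$. One last link goes from $x_k^+$ to $x_k^-$. There are $q=6k+1$ links. The $p$-th is a directed path of $q+p$ arcs with its own interior nodes. Let $P_p$ be this link extended by its two terminal arcs.

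Let $f_0$ send $\Lambda$ units along every $P_p$, and put $u=f_0$. Put $\ell=0$ on the links and $\ell=u-w(z)$ on the terminal arcs of $z$. Then $0\le\ell\le u$ and $f_0$ is feasible for every $\lambda$. The initial residual capacities are $\Lambda$ on the links, $w(z)$ on the terminal arcs, and zero on all reverse arcs.

Each $P_p$ has at most $2q+2$ arcs. Any other elementary $s$–$t$ path in a residual network traverses at least three whole links, so it is longer. The residual capacity of a terminal arc never increases, since no path enters $s$ or leaves $t$. Hence SCDP begins by treating $P_1,\dots,P_q$ in order, skipping any path whose capacity is identically zero. Each path subtracts from its two terminal capacities the smaller of them.

By symmetry, the two terminal arcs of $z$ have the same capacity after each pair of links; call it the *remaining weight* of $z$. The edge $zz'$ subtracts from the remaining weights of $z$ and $z'$ the smaller of them.

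Suppose that $x_{i-1}$ has remaining weight $\xi_{i-1}\in[0,2b_i]$ before the $i$-th triple of edges. Write $\alpha_+=\max\{\alpha,0\}$. The remaining weights change as follows.

| After edge | $x_{i-1}$ | $y_i$ | $x_i$ |
|---|---|---|---|
| $x_{i-1}y_i$ | $(\xi_{i-1}-b_i)_+$ | $(b_i-\xi_{i-1})_+$ | $b_i$ |
| $x_{i-1}x_i$ | $0$ | $(b_i-\xi_{i-1})_+$ | $b_i-(\xi_{i-1}-b_i)_+$ |
| $y_ix_i$ | $0$ | $0$ | $b_i-\lvert\xi_{i-1}-b_i\rvert$ |

Thus $\xi_i=b_i-|\xi_{i-1}-b_i|\in[0,b_i]$. Since $\xi_0=\lambda$, induction gives $\xi_i=\operatorname{dist}(\lambda,2b_i\mathbb Z)$.

The last link removes the remaining weight $\xi_k$. All residual arcs out of $s$ are then exhausted, and SCDP stops. The flow on the last link is $\Lambda-\operatorname{dist}(\lambda,2\mathbb Z)$, which has $2^k$ pieces. The minimum value is
$$\hat v(\lambda)=q\Lambda-\sum_z w(z)=q\Lambda-2(\Lambda-1)-\lambda,$$
so $K=1$. □

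The flow $f_0$ is an admissible starting flow in [3], where breakpoints are stored explicitly. On these networks SCDP therefore needs at least $2^k$ operations, although $n^2m^2K+nmK^2=O(k^8)$. For the envelope algorithm, the initial function $g$ already equals $\hat v$, so it tests $0$ and $\Lambda$ and stops.
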